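# Recovery of a Whole Subspace via Orthogonal Matching Pursuit: The Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many random linear measurements Orthogonal Matching Pursuit (OMP) needs to recover, simultaneously and with no selection outside the set, all signals supported on a prescribed set of $m$ out of $d$ coordinates. The measurement matrix may have any distribution that does not depend on the set. Suppose that $m$ exceeds a universal constant, that $d\ge m^3$, and that the failure probability satisfies $1/d\le\delta\le1/2$. Then the answer is $\min\{m\ln d,\ m^2/\delta\}$, up to universal constant factors. When $d\to\infty$ and then $m\to\infty$ with $\delta$ fixed, the optimal number is asymptotic to the birthday bound $m^2/(2\ln\frac1{1-\delta})$.

## 1. Introduction

Let $S$ be a set of $m$ coordinates in $\mathbb R^d$, and let $\Phi$ be a random $N\times d$ matrix. Tropp and Gilbert [TG07] proved that OMP recovers one fixed signal supported on $S$, with probability $1-\delta$, from $\mathrm O(m\ln(d/\delta))$ Gaussian or Bernoulli measurements. Their bound for all signals on all supports is $\mathrm O(m^2\ln(d/\delta))$.

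Section 6.4 of their preprint singles out an intermediate guarantee. The support is fixed in advance, but OMP must recover the *whole subspace* of signals on that support. They observe that their theorem for Gaussian and Bernoulli matrices does not extend to this guarantee. Two questions follow.

1. How many measurements does the guarantee require if we may choose the best ensemble?
2. Must that number grow with $d$?

Call $S$ *exact* for $\Phi$ if OMP recovers every signal supported on $S$ without selecting an index outside $S$. As in [TG07], a tie with an outside index counts as a failure. Let $N_*(m,d,\delta)$ be the least $N$ for which some random $N\times d$ real matrix satisfies

$$\mathbb P\{S\text{ is exact}\}\ge1-\delta\qquad\text{for each set $S$ of $m$ indices.}$$

We assume nothing about independence, normalization or conditioning.

**Theorem 1.** *There are positive universal constants $\mathrm c,\mathrm C,\mathrm m_0$ with the following property. If $m\ge \mathrm m_0$, $d\ge m^3$, and $1/d\le\delta\le1/2$, then*

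$$\mathrm c\min\{m\ln d,\ m^2/\delta\}\ \le\ N_*(m,d,\delta)\ \le\ \mathrm C\min\{m\ln d,\ m^2/\delta\}.$$

In this range, the count $m\ln d$ suffices for the whole subspace. No ensemble improves its order while $\ln d\le m/\delta$. Beyond that point, the dimension ceases to matter.

Deleting columns shows that $N_*$ is nondecreasing in $d$. We can identify its limit, including the leading constant.

**Theorem 2.** *For $m\ge2$ and $\delta\in(0,1)$, the limit of $N_*(m,d,\delta)$ as $d\to\infty$ is finite. For fixed $\delta$,*

$$\lim_{d\to\infty}N_*(m,d,\delta)=(1+\mathrm o(1))\,\frac{m^2}{2\ln\frac1{1-\delta}}\qquad\text{as }m\to\infty .$$

This is the length of a year in which $m$ people have distinct birthdays with probability $1-\delta$.

The upper bounds come from two short constructions. Most of the article concerns the lower bound in Theorem 1. Throughout, $\mathrm c$ and $\mathrm C$ denote positive universal constants whose values may change.

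## 2. Orthogonal Matching Pursuit on a Fixed Support

Write $\varphi_1,\dots,\varphi_d$ for the columns of $\Phi$. OMP begins with the data as its residual $r$. Each iteration selects an index that maximizes $|\langle r,\varphi_j\rangle|$. The new residual is the component of the data orthogonal to all selected columns. We stop when it vanishes.

**2.1. Exact Sets.** A set $S$ is exact precisely when its columns are linearly independent and, for each nonzero $r$ in their span, every maximizer of $|\langle r,\varphi_j\rangle|$ lies in $S$. By duality, the second requirement is the Exact Recovery Condition of [Tro04]:

$$\|\Phi_S^\dagger\varphi_j\|_1<1\qquad\text{for all }j\notin S. \tag{2.1}$$

Call a set or list of indices *good* if its entries are distinct and every subset of them is exact.

**Lemma 3.** *The fraction of $m$-sets that are exact but not good is at most $m/(d-m+1)$.*

*Proof.* The description by maximizers shows that intersections of exact sets are exact. Hence an inexact $(m-1)$-set lies in at most one exact $m$-set. So at most $\binom d{m-1}$ exact $m$-sets have an inexact subset of size $m-1$. The other exact $m$-sets are good, again by intersection. $\square$

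**2.2. A Maximum Principle.** We will project out some columns, as in [HSIG13]. Fix a good list $T$, possibly empty, and let $P$ project onto the orthogonal complement of its columns. A list $B$ is *$T$-good* if the concatenation $(T,B)$ is good. Let $V$ consist of the indices that form $T$-good lists of length one. For $j\in V$, define

$$y_j=\frac{P\varphi_j}{\|P\varphi_j\|_2^2},\qquad A(j,l)=\langle y_j,\varphi_l\rangle .$$

Exactness gives the following principle. If $B$ is $T$-good and $r\in\operatorname{span}\{y_j:j\in B\}$, then

$$\max_l|\langle r,\varphi_l\rangle|=\max_{l\in B}|\langle r,\varphi_l\rangle|. \tag{2.2}$$

Moreover, $A(j,j)=1$ and $|A(j,l)|<1$ for $l\ne j$. For $j,l\in V$, the numbers $A(j,l)$ and $A(l,j)$ have the same sign. For distinct $i,j\in V$, put

$$D(i,j)=2-A(i,j)-A(j,i)>0,\qquad w_{ij}=\frac{\varphi_j-\varphi_i}{D(i,j)}.$$

Three terms will recur.

- Indices $i$ and $l$ *conflict* if $(i,l)$ is not $T$-good. Each index conflicts with itself.
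- The index $i$ is a *parent* of $l$ if $|A(i,l)|>3/4$.
- An entry $l'$ of a list $B$ is *light* if $\sum_{l\in B}|A(l,l')|\le2$, and *heavy* otherwise.

**Lemma 4.** *Let $i,j\in V$ be distinct.*

(a) *If $l$ does not conflict with $i$ and $A(i,l)\ge-3/4$, then $\langle -y_l,w_{ij}\rangle\le4$.*

(b) *If $l$ conflicts with neither $i$ nor $j$, then $|\langle y_l,w_{ij}\rangle|\le4$.*

(c) *If $(i,B)$ is $T$-good, then $\sum_l|\langle y_l,w_{ij}\rangle|\le16$, where $l$ runs over the light entries of $B$ that do not have $i$ as a parent.*

*Proof.* Suppose that $(i,B')$ is $T$-good, that $z\in\operatorname{span}\{y_l:l\in B'\}$, and that $r=y_i+\tau z$, with $\tau>0$, satisfies $\langle r,\varphi_i\rangle\ge|\langle r,\varphi_l\rangle|$ for $l\in B'$. Then (2.2) gives $\langle r,\varphi_j-\varphi_i\rangle\le0$. Since $1-A(i,j)\le D(i,j)$, it follows that $\langle z,w_{ij}\rangle\le1/\tau$.

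For (a), take $z=-y_l$ and $\tau=1/4$. If $A(i,l)\ge0$, then $\langle r,\varphi_i\rangle\ge3/4\ge|\langle r,\varphi_l\rangle|$. Otherwise, the same inequalities hold with $1$ in place of $3/4$. Symmetrically, $\langle y_l,w_{ij}\rangle\le4$ when $A(i,l)\le3/4$.

For (b), we may assume $|A(l,i)|\ge|A(l,j)|$. If $A(l,i)\ge0$, then $\langle-y_l,w_{ij}\rangle$ is nonnegative, and (a) bounds it. Otherwise, use the symmetric statement.

For (c), let $B'$ consist of the specified entries, and let $z=\sum_{l\in B'}\pm y_l$. The correlations of $z$ have modulus at most $2$ on $B'$, and hence everywhere. Thus $\tau=1/16$ works for every choice of signs. $\square$

## 3. Random Measurement Ensembles

**3.1. A Sparse Ensemble.** The first construction is familiar from group testing [DH93] and dimension reduction [KN14], and its analysis is routine. Fix $b\ge m$ and $\varepsilon\in(0,1)$, and put $q=\lceil5\ln(b/\varepsilon)\rceil$. Draw vectors $a_1,\dots,a_b$, each made of $q$ blocks of length $40m$. Independently in every block, one uniformly chosen entry equals $q^{-1/2}$ and the rest vanish.

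**Proposition 5.** *Fix an $m$-set $\Gamma\subset\{1,\dots,b\}$. With probability at least $1-\varepsilon$,*

$$\sum_{l\in\Gamma\setminus\{j\}}\langle a_l,a_j\rangle<1/5\qquad\text{for all }j. \tag{3.1}$$

*In that case, $\Gamma$ is exact for the matrix with these columns.*

*Proof.* Given $a_j$, the sum multiplied by $q$ is binomial with mean at most $q/40$. It reaches $q/5$ with probability at most $(\mathrm e/8)^{q/5}\le\varepsilon/b$.

Now let $r=\sum_{l\in\Gamma}x_la_l$ with $\|x\|_\infty=1$. Under (3.1), some correlation on $\Gamma$ has modulus above $4/5$, and all those off $\Gamma$ have modulus below $1/5$. $\square$

**3.2. An Ensemble for Every Dimension.** Draw $h(1),\dots,h(d)$ independently and uniformly from $\{1,\dots,b\}$. Let $e_1,\dots,e_b$ be the standard basis of $\mathbb R^b$, and define

$$\varphi_j=\big(\cos\theta_j\cdot a_{h(j)},\ \sin\theta_j\cdot e_{h(j)}\big),\qquad\theta_j=2^{-j}.$$

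This matrix has $b+40mq$ rows.

**Proposition 6.** *Each $m$-set $S$ is exact with probability at least $(1-\varepsilon)\prod_{t=0}^{m-1}(1-t/b)$.*

*Proof.* With at least this probability, $h$ is injective on $S$ and (3.1) holds for $\Gamma=h(S)$. Let $r=\sum_{i\in S}x_i\varphi_i$ with $\|x\|_\infty=1$. If $h(j)\notin\Gamma$, then $|\langle r,\varphi_j\rangle|<1/5$. If $h(j)=h(i)$ with $i\in S$, then

$$\langle r,\varphi_j\rangle=x_i\cos(\theta_i-\theta_j)+\xi_i\cos\theta_j,\qquad|\xi_i|<1/5,$$

where $\xi_i$ does not depend on $j$.

The largest modulus on $S$ exceeds $4/5$. So we need only consider $|x_i|>3/5$, and we may take $x_i>0$. The displayed correlation is then positive. For $j\ne i$, put $\Delta=|\theta_i-\theta_j|$, so that $\theta_i+\theta_j\le3\Delta$. Then

$$\langle r,\varphi_i-\varphi_j\rangle\ge2\sin\tfrac\Delta2\Big(x_i\sin\tfrac\Delta2-|\xi_i|\sin\tfrac{\theta_i+\theta_j}2\Big)\ge2\sin^2\tfrac\Delta2\,(x_i-3|\xi_i|)>0.\qquad\square$$

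The upper bounds in Theorem 1 follow from Proposition 5 with $(b,\varepsilon)=(d,\delta)$ and Proposition 6 with $(b,\varepsilon)=(\lceil m^2/\delta\rceil,\delta/2)$. The latter choice also gives finiteness in Theorem 2. For the asymptotic upper bound, take $\varepsilon=1/m$ and $b=\lceil(1+\gamma)m^2/(2\ln\frac1{1-\delta})\rceil$, with $\gamma>0$ arbitrarily small.

## 4. Lower Bounds for Arbitrary Matrices

If each support is exact with probability at least $1-\delta$, then some realization has at least that fraction of exact supports. The next two statements therefore complete the proofs of Theorems 1 and 2.

**Theorem 7.** *Let $m\ge\mathrm m_0$, $d\ge m^3$, and $0<\delta\le1/2$. If at least a fraction $1-\delta$ of the $m$-sets are exact for an $N\times d$ matrix, then $N\ge\mathrm c\min\{m\ln d,\ m^2/\delta\}$.*

**Theorem 8.** *Fix $N\ge m\ge2$. As $d\to\infty$, the fraction of exact $m$-sets of any $N\times d$ matrix is at most*

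$$\prod_{t=0}^{m-1}(1-t/N)+\mathrm o(1)\ \le\ \mathrm e^{-m(m-1)/(2N)}+\mathrm o(1).$$

**4.1. Comparison with Prior Work.** The preprint of [TG07] attributes a whole-subspace guarantee to random Fourier measurements. The final version of the cited work [KR08] proves less with $\mathrm O(m\ln d)$ samples, namely that the first selection is correct for a fixed signal. See [Rau08] for negative results about that ensemble. Fletcher and Rangan [FR12] improve the Gaussian constant for one signal. Zhao et al. [ZWYM25] use sparse binary matrices with a modified OMP and a restricted signal class.

Lower bounds of order $m\ln(d/m)$ are known when $\ell_1$ minimization succeeds on *all* supports [FPRU10], and when recovery is *stable* [DIPW10]. Here half of the supports may fail, and (2.1) may hold with an arbitrarily small margin. Proposition 6 shows that the bound $m\ln(d/m)$ is then false for large $d$. We know of no earlier lower bound for arbitrary matrices in this setting beyond $N\ge m$.

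**4.2. Proof of Theorem 8.** Take $T$ empty, and form the graph whose edges are the good pairs. We claim that it has no complete $(N+1)$-partite subgraph whose parts exceed a size depending only on $N$.

Suppose otherwise. We choose distinct $i_a,j_a$ in part $a$, for $a=1,\dots,N+1$ in turn, and set

$$M_{ab}=\langle y_{j_a}-y_{i_a},\ w_{i_bj_b}\rangle .$$

For $l$ in part $a$, Lemma 4(b) places the vector $(\langle y_l,w_{i_bj_b}\rangle)_{b<a}$ in $[-4,4]^{a-1}$. If the parts have more than $\lceil8/\varepsilon\rceil^N$ elements, the pigeonhole principle lets us arrange that $|M_{ab}|\le\varepsilon$ for all $b<a$.

The diagonal entries of $M$ equal one, and all entries have modulus at most $8$. Every nonidentity permutation uses an entry below the diagonal, so $|\det M-1|\le(N+1)!\,8^N\varepsilon$. For small $\varepsilon$, this contradicts $\operatorname{rank}M\le N$.

Alon and Shikhelman [AS16, Prop. 2.2] prove that a graph on $d$ vertices which omits a fixed graph of chromatic number $N+1>m$ has at most $(1+\mathrm o(1))\binom Nm(d/N)^m$ cliques of size $m$. Good $m$-sets are cliques, so Lemma 3 finishes the proof. $\square$

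## 5. Proof of Theorem 7

We study the sum of $k$ random vectors $y_l$, where $k$ is a small multiple of $m$. We show that this sum can be rounded, in a suitable geometry, at an entropy cost of $\mathrm O(N)$ plus a small multiple of $k\ln d$. We then show that exactness forces every such rounding to cost at least a fixed multiple of $k\ln d$. The rounded sum is our substitute for the binary outcomes of group testing.

Put $L=m/\delta$. If $\ln d>L$, retain $\lceil\mathrm e^L\rceil$ columns, chosen by averaging so that the hypothesis survives. Otherwise, increase $\delta$ until $L=\max\{2m,\ln d\}$. It therefore suffices to prove $N\ge\mathrm c\,m\ln d$ when

$$d\ge m^3,\qquad\ln d\le2L,\qquad2m\le L\le\max\{2m,\ln d\}. \tag{5.1}$$

We assume that $m$ is large and that $N\le\mathrm c_0m\ln d$ for a small universal $\mathrm c_0$. A *random list* from a set has independent uniform entries.

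### 5.1. A Regular Set of Columns

**Proposition 9.** *There are a good list $T$ and a set $J\subset V$ with $|J|\ge d/2$ that have the following properties. Random indices are drawn from $J$, and $w$ ranges over the $w_{ij}$ with distinct $i,j\in J$.*

(J1) *For $k\le m/8$, a random $k$-list fails to be $T$-good with probability $p_k\le\mathrm Ck/L$.*

(J2) *Every $i\in J$ satisfies*
$$\mathbb E_l\big(|A(i,l)|+|A(l,i)|\big)\le\mathrm C/m,\qquad\mathbb P_l\{l\text{ conflicts with }i\}\le\mathrm C/(mL).$$

(J3) *We have $|\langle y_l,w\rangle|\le\mathrm C\sqrt L$ for all $l\in J$. A random list $X$ of length at most $m$ satisfies $\mathbb E\max_w\sum_t|\langle y_{X_t},w\rangle|\le\mathrm CL$.*

*Proof. Step 1: the list $T$.* By Lemma 3 and (5.1), a random $m$-list from $\{1,\dots,d\}$ fails to be good with probability at most $1.2\delta$. Let $T$ be its first $\lfloor m/2\rfloor$ entries. With probability at least $0.2$, the conditional failure probability given $T$ is at most $1.5\delta$.

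When $(T,j)$ is good, $A(j,l)$ is the last coefficient in the projection of $\varphi_l$ onto the columns of $(T,j)$. By (2.1), these coefficients have $\ell_1$ norm at most one. Exchangeability gives

$$\mathbb E_T\ d^{-2}\sum_{j\in V}\sum_l|A(j,l)|\le2/m,$$

where $V$ is empty if $T$ is not good. Fix a $T$ for which the conditional failure probability is at most $1.5\delta$ and this normalized sum is at most $20/m$.

Split the remaining entries into independent blocks of length $k\le m/2$. All blocks are $T$-good with probability at least $1-1.5\delta\ge\mathrm e^{-3\delta}$. Hence one block fails with probability at most $12k/L$.

This estimate transfers to any set of density at least $1/2$. Indeed, a random $4k$-list contains $k$ entries of that set with probability at least $1/2$, and the first $k$ such entries then form a random list from the set. So the failure probability for $k$ draws from the set is at most twice that for $4k$ unrestricted draws. This will give (J1).

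*Step 2: conflicts.* Put $k_0=\lfloor10^{-6}m\rfloor$. Let $J_1$ contain those $i$ for which $(i,B)$ is $T$-good with probability at least $3/4$, where $B$ is an unrestricted random $4k_0$-list. Markov's inequality gives $|J_1|\ge0.99d$. Each $i\in J_1$ conflicts with at most a fraction $1/k_0$ of all indices.

In an unrestricted random list of length $\lceil m/2\rceil$, let $\Xi$ count the pairs of positions whose entries lie in $J_1$ and conflict. The degree bound gives $\mathbb E\Xi^2\le(\mathbb E\Xi)^2+\mathrm C\,\mathbb E\Xi$. Therefore

$$\frac{\mathbb E\Xi}{\mathbb E\Xi+\mathrm C}\le\mathbb P\{\Xi>0\}\le1.5\delta\le\frac34 .$$

Thus $\mathbb E\Xi\le\mathrm C\delta$, and conflicts within $J_1$ have density at most $\mathrm C/(mL)$. Two applications of Markov's inequality give a set $J_0\subset J_1$ with $|J_0|\ge0.9d$ on which (J2) holds, with first constant $5000$.

*Step 3: a mean estimate.* For distinct $i,j\in J_0$, let $f_{ij}(l)=|\langle y_l,w_{ij}\rangle|$ if $l$ conflicts with neither index, and let $f_{ij}(l)=0$ otherwise. Lemma 4(b) gives $f_{ij}\le4$. Draw a random $k_0$-list $B$ from $J_0$, and put $F=\sum_{l\in B}f_{ij}(l)$.

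By the transfer argument in Step 1, $(i,B)$ is $T$-good with probability at least $1/2$. The index $i$ is a parent of some entry with probability at most $1/150$. Each entry, whatever its value, is heavy with probability at most $1/200$. So the heavy entries contribute more than $\mathbb EF/4$ with probability at most $1/50$.

Lemma 4(c) now gives $F\le16+\mathbb EF/4$ with probability above $1/3$. Since $\operatorname{Var}F\le4\,\mathbb EF$, Chebyshev's inequality forces $\mathbb EF\le64$. Hence $f_{ij}$ has mean at most $\mathrm C/m$ on $J_0$.

*Step 4: a spanning sample.* Draw a random list $U$ of length $20N$ from $J_0$. By Chernoff's inequality and a union bound, with probability at least $1-1/d$,

$$\sum_{u\in U}f_{ij}(u)\le\mathrm C(N/m+\ln d)\le\mathrm CL\qquad\text{for all }i,j. \tag{5.2}$$

Call $l$ *spanned* if $y_l=\sum_{u\in U}x_l(u)y_u$ for some $x_l$ with $\|x_l\|_2\le1$. We use a standard leverage argument; compare [CLM+15]. Given any family of vectors in $\mathbb R^N$, consider the orthogonal projector onto the space of their linear relations. Its corank is at most $N$, so all but $2N$ of its diagonal entries are at least $1/2$. Each corresponding column expresses one vector through the others, with coefficient norm at most one. By exchangeability, the expected fraction of unspanned indices is at most $2N/(20N+1)$.

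Fix $U$ so that (5.2) holds and at least $4/5$ of $J_0$ is spanned. If $\mathrm c_0$ is small, at most $d/10$ indices of $J_0$ conflict with an entry of $U$. Let $J$ consist of the spanned indices of $J_0$ with no such conflict. Then $|J|\ge d/2$, and (J1) and (J2) hold.

For $w=w_{ij}$ with $i,j\in J$, put $\hat w=(\langle y_u,w\rangle)_{u\in U}$. Then $\|\hat w\|_2^2\le\mathrm CL$ by (5.2), and $\langle y_l,w\rangle=\langle x_l,\hat w\rangle$. This proves the first part of (J3). Together with Step 3 and (J2), it also gives $\mathbb E_l|\langle y_l,w\rangle|\le\mathrm C/m$.

Finally, let $\epsilon_t$ be independent random signs. Symmetrization and contraction [LT91, Lemma 6.3 and Thm. 4.12] give

$$\mathbb E\max_w\sum_t|\langle x_{X_t},\hat w\rangle|\le\max_w\sum_t\mathbb E|\langle x_{X_t},\hat w\rangle|+4\,\mathbb E\max_w\Big|\Big\langle\sum_t\epsilon_tx_{X_t},\hat w\Big\rangle\Big|.$$

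The right side is at most $\mathrm C+\mathrm C\sqrt{mL}\le\mathrm CL$. $\square$

From now on, all indices lie in $J$, "good" means $T$-good, and $\mu$ is the uniform measure on $J$.

### 5.2. Labels

For parents, Lemma 4(a) controls only one sign. A short label will record where the parents of an index lie and which sign is safe.

**Lemma 10.** *There are a labeling $\kappa$ of $J$ with at most $5\sqrt d$ values, including a special value $0$, and sets $E_\kappa\subset J$ with $\mu(E_\kappa)\le\mathrm C/m$, such that the following hold.*

(a) *If $\kappa(l)\ne0$, every parent of $l$ lies in $E_{\kappa(l)}$.*

(b) *For each $i$, the indices with label $0$ and parent $i$ have measure at most $\mathrm C/(m\sqrt L)$.*

(c) *Draw $l$ uniformly, and then draw $i$ uniformly among indices with the same label. The probability that they conflict or that $A(i,l)<-3/4$ is at most $\mathrm C/\sqrt L$.*

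*Proof.* Suppose that some index $o$ is a nonconflicting parent of a set of unlabeled indices with measure above $1/(m\sqrt L)$. Give each such index $l$ the label $(o,\operatorname{sign}A(o,l))$. Repeat while possible, and give the remaining indices the label $0$. There are at most $2m\sqrt L+1\le5\sqrt d$ labels, and (b) follows from (J2).

Let $E_0$ be empty. Let $E_{(o,\pm)}$ contain those $i$ that conflict with $o$ or satisfy $\max\{|A(i,o)|,|A(o,i)|\}>1/2$. Property (J2) bounds its measure.

Suppose that $l$ has label $(o,s_0)$ and a parent $i$ that does not conflict with $o$. Put $s=\operatorname{sign}A(i,l)$. Then $\langle sy_i+s_0y_o,\varphi_l\rangle>3/2$. By (2.2), either $ss_0A(i,o)>1/2$ or $ss_0A(o,i)>1/2$. This proves (a).

It also shows that $\operatorname{sign}A(o,i)=ss_0$. If $i$ has the same label as $l$, then $s=1$. So the event $A(i,l)<-3/4$ in (c) requires label $0$, and by (b) its probability is at most $\mathrm C/(m\sqrt L)$. By (J2), each label class contributes at most $\mathrm C/(mL)$ to the probability of a conflict. Summing over the classes proves (c). $\square$

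### 5.3. Few Measurements Give a Cheap Sketch

Let $\alpha\le10^{-3}$ be a positive constant, to be chosen last. The constants $\mathrm C$ do not depend on $\alpha$, but the required size of $m$ does. By (J1) and the pigeonhole principle, we can fix an integer $k\in[\alpha m/2,\alpha m]$ with

$$p_k-p_{k-1}\le\mathrm C/L. \tag{5.3}$$

On the space $\mathcal Y=\operatorname{span}\{y_l:l\in J\}$, define

$$\|z\|=\max_{l\in J}|\langle z,\varphi_l\rangle|,\qquad g_i(z)=\max\Big\{0,\ \max_{j\in J\setminus\{i\}}\langle z,w_{ij}\rangle\Big\}.$$

The first function is a norm, and the second is sublinear. For a random $k$-list $X$, put $Z(X)=\sum_ty_{X_t}$, and write $\kappa(X)$ for its list of labels.

A *sketch* is a permutation-invariant map $W:J^k\to\mathcal Y$ such that $\|W(X)-Z(X)\|\le1/100$ for every $X$. Its *error probability* is

$$\mathbb P\{g_{X_1}(W(X)-Z(X))>1/100\}.$$

Its *cost* is the conditional entropy $H(W(X)\mid\kappa(X))$, in natural units.

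**Proposition 11.** *Some sketch has error probability at most $\mathrm C\alpha$ and cost at most $\mathrm C\alpha k\ln d+3N\ln(4/\alpha^3)$.*

*Proof.* For a list of labels $(\kappa_1,\dots,\kappa_k)$, define

$$G(z)=\|z\|+\frac1k\sum_t\mathbb E_i\Big[g_i(z)\,\mathbf 1\Big\{i\notin\bigcup_{s\ne t}E_{\kappa_s}\Big\}\ \Big|\ \kappa(i)=\kappa_t\Big].$$

The set $K=\{G\le1\}$ is a convex body in $\mathcal Y$ that depends only on the multiset of labels. We use the labels of $X$.

Let $Z^*$ be the part of $Z(X)$ that comes from light entries. Call $X$ *regular* if it is good and $\max_w\sum_t|\langle y_{X_t},w\rangle|\le L/\alpha$. This fails with probability at most $\mathrm C\alpha$. We claim that

$$\mathbb E\big[\mathbf 1\{X\text{ regular}\}\,G(-Z^*)\big]\le\mathrm C/\alpha. \tag{5.4}$$

For good $X$, (2.2) gives $\|Z^*\|\le2$. Next, fix $t$ and draw $i$ from the label class of $X_t$. Then $i$ is uniform and independent of the list $X_{-t}$ of other entries. On the event $i\notin\bigcup_{s\ne t}E_{\kappa_s}$, Lemma 10(a) leaves three kinds of contribution to $g_i(-Z^*)$.

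- The entry $X_t$ contributes at most $4$, by Lemma 4(a), outside the event of Lemma 10(c). That event has probability at most $\mathrm C/\sqrt L$, and on it the contribution is at most $\mathrm C\sqrt L$.
- Other entries with label $0$ and parent $i$ contribute at most $\mathrm C\sqrt L$ each. Their expected number is at most $\mathrm C/\sqrt L$.
- The remaining light entries contribute at most $16$ if $(i,X_{-t})$ is good, by Lemma 4(c). Otherwise, regularity bounds their contribution by $L/\alpha$. In that case $X_{-t}$ is good while $(i,X_{-t})$ is not, an event whose probability is bounded by (5.3).

This proves (5.4). Hence $-Z^*\in\alpha^{-2}K$, except with probability $\mathrm C\alpha$.

We round by rejection sampling, in the spirit of [HJMR10]. For each multiset of labels, draw an infinite sequence of independent uniform points from $\alpha^{-2}(K-K)$. If $-Z^*\in\alpha^{-2}K$, let $v$ be the first point that lies in $Z^*+\alpha K$, and put $W=v+Z-Z^*$. In the exceptional case, put $W=Z$. Always $\|W-Z\|\le\alpha$.

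Given a nonexceptional $X$, the error $W-Z$ is uniform on $\alpha K$. This law depends only on the labels. Exchangeability and the definition of $G$ therefore give

$$\mathbb E\Big[g_{X_1}(W-Z)\,\mathbf 1\Big\{X_1\notin\bigcup_{s\ne1}E_{\kappa_s}\Big\}\Big]\le\alpha.$$

The indicator vanishes with probability at most $\mathrm C\alpha$. So the average error probability is at most $\mathrm C\alpha$.

The Rogers–Shephard inequality [RS57] states that $\operatorname{vol}(K-K)\le4^{\dim\mathcal Y}\operatorname{vol}K$. Thus the position of $v$ in its sequence has mean at most $(4/\alpha^3)^N$, and hence entropy at most $1+N\ln(4/\alpha^3)$.

Given the labels and the sequences, $W$ is determined by this position and the heavy entries, or by $X$ itself in the exceptional case. The expected number of heavy entries is at most $\mathrm C\alpha k$. So the average cost is at most

$$N\ln(4/\alpha^3)+k+2+\mathrm C\alpha k\ln d.$$

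For large $m$, the last term absorbs $k+2$. Finally, fix sequences for which the cost and the error probability are each at most three times their averages. $\square$

### 5.4. Exactness Forbids a Cheap Sketch

**Proposition 12.** *There is a universal $\eta>0$ with the following property. If $\alpha\le\eta$ and $m$ is large, no sketch has both error probability at most $\eta$ and cost at most $\eta k\ln d$.*

*Proof.* Suppose that $W$ is such a sketch. Draw a random index $i$ and independent random $(k-1)$-lists $B_1,\dots,B_{100}$. Consider the following protocol with one hundred players.

First, $\kappa(i)$ is announced. Player $a$ announces the labels of $B_a$ and the vector $W_a=W(i,B_a)$. Set $u=\sum_aW_a$. In each later round, the players announce the position and value of every unannounced entry $l$ of their lists with $|\langle u,\varphi_l\rangle|>80$. The corresponding vectors $y_l$ are then subtracted from $u$. The protocol stops after a silent round. Let $\Pi$ be its transcript.

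We show that $\Pi$ usually determines $i$, although it carries too little information to do so.

*Step 1: decoding.* Let $\mathcal D$ be the event that $(i,B_1,\dots,B_{100})$ is good, that $\sum_a\sum_{l\in B_a}|A(l,i)|\le1$, and that $g_i(W_a-Z(i,B_a))\le1/100$ for all $a$. Then $\mathbb P(\mathcal D)\ge1-\mathrm C\eta$. On this event, the final vector is $u=r+z$, where

$$r=100y_i+\sum_{l\text{ unannounced}}y_l,\qquad\|z\|\le1,\qquad g_i(z)\le1.$$

The vector $r-8y_i$ has correlation at least $91$ with $\varphi_i$. Its correlations with unannounced entries have modulus at most $89$. By (2.2), $\langle r-8y_i,\varphi_i-\varphi_j\rangle\ge0$. Consequently,

$$\langle u,\varphi_i-\varphi_j\rangle\ge8(1-A(i,j))-D(i,j)\qquad\text{for }j\ne i.$$

Suppose that outcomes in $\mathcal D$ with distinct indices $i$ and $j$ had the same transcript. Adding their two inequalities would give $0\ge6D(i,j)$, which is false. So $\Pi$ determines $i$ on $\mathcal D$.

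*Step 2: a reference distribution.* A player's input consists of labels, a vector and a list. We allow the list to contain blanks, which are never announced. Let $\mathcal P_i$ be the true law of one input, given $i$.

Define another law $\mathcal Q_\kappa$ as follows. Draw a random $k$-list $X'$ conditioned on $\kappa(X'_1)=\kappa$. Use the vector $W(X')$ and the list $(X'_2,\dots,X'_k)$ with its labels. Then blank each entry independently with probability $1/k$, keeping its label.

The inputs that produce a transcript $\pi$ form a product set $\prod_aR_a(\pi)$. This is the rectangle property of communication protocols [KN97]; it holds because each announcement depends only on one input and the earlier announcements. Put

$$\rho_a=\frac{\mathcal P_i(R_a(\Pi))}{\mathcal Q_{\kappa(i)}(R_a(\Pi))},\qquad\Theta=d^{1/400}.$$

Over all transcripts that begin with $\kappa$, the products $\prod_a\mathcal Q_\kappa(R_a(\pi))$ sum to at most one. By Step 1, each transcript occurs on $\mathcal D$ with at most one $i$. Therefore

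$$\mathbb P\{\mathcal D\text{ and }\max_a\rho_a\le\Theta\}\le\frac{5\sqrt d\ \Theta^{100}}{|J|}\le10\,d^{-1/4}. \tag{5.5}$$

We will reach a contradiction by proving that $\mathbb P\{\rho_a>\Theta\}\le\mathrm C\eta$ for each $a$.

*Step 3: the information held by one player.* Fix $a$, write $X=(i,B_a)$, and let $U$ be the concatenation of the other lists $B_b$. Call a position of $X$ *suspect* if its entry is heavy in $(X,U)$. Each position is suspect with probability at most $\mathrm C\alpha$. Define the summary

$$\sigma=\big(U,\ \kappa(X),\ W(X),\ \text{the suspect positions and their entries}\big).$$

Given $U$ and $\kappa(X)$, the entries of $X$ are independent. The summary treats all positions alike. Hence the mutual information satisfies

$$I:=I(i;\sigma\mid\kappa(i))=I(X_1;\sigma\mid U,\kappa(X))\le\frac1kH(\sigma\mid U,\kappa(X))\le\mathrm C\eta\ln d.$$

Let $\lambda=\mathbb P(\sigma\mid i,U)/\mathbb P(\sigma\mid\kappa(i),U)$. Since $\mathbb E\ln\lambda=I$ and $\mathbb E\lambda^{-1}\le1$, we have $\mathbb E\ln^+\lambda\le I+1$.

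Let $X'$ be a conditionally independent copy of $X$ given $\sigma$. Let $\nu$ count the positions $t\ge2$ at which $X'_t$ has label $0$ and parent $i$. The list $X'_{-1}$ is uniform and independent of $\kappa(X'_1)=\kappa(i)$. Data processing thus gives $I(i;X'_{-1})\le I$.

Write $\mathbb E_\otimes$ for the expectation under which $i$ and $X'_{-1}$ are independent. Lemma 10(b) gives $\mathbb E_\otimes m^{\nu/2}\le(1+\mathrm C/m)^k\le\mathrm e$. Apply the Donsker–Varadhan inequality $\mathbb Ef\le I(i;X'_{-1})+\ln\mathbb E_\otimes\mathrm e^f$ with $f=\frac12\nu\ln m$. The result is

$$\mathbb E\nu\cdot\ln k\le2(I+1).$$

Put $\bar\nu=\mathbb E[\nu\mid i,\sigma]$. Call $(i,\sigma)$ *typical* if

$$\ln^+\lambda+\bar\nu\ln k\le\ln\Theta-2\qquad\text{and}\qquad i\notin\bigcup_{t\ge2}E_{\kappa(X_t)}.$$

Let $\mathcal G$ be the event that $(i,\sigma)$ is typical and that $i$ is a parent of no entry of $B_a$. Markov's inequality, (J2) and Lemma 10 give $\mathbb P(\mathcal G^c)\le\mathrm C\eta$.

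*Step 4: simulation.* Fix $i$ and $U$, and hence the inputs of the other players. Let $(i,\sigma)$ be typical, and let $X'$ be any list with summary $\sigma$. Give player $a$ the input made from $X'$, blanking exactly the nonsuspect positions $t\ge2$ whose entries have parent $i$. By Lemma 10(a), there are at most $\nu$ blanks.

At every stage, $u$ is the sum of $99y_i$, a subsum of the vectors indexed by $(X',U)$, and an error of norm at most one. So any remaining nonsuspect entry $l$ of player $a$ satisfies

$$|\langle u,\varphi_l\rangle|\le99\cdot\tfrac34+2+1<80.$$

It is never announced. Since $\sigma$ records the suspect entries, the transcript is a function $\pi(i,\sigma)$. On $\mathcal G$, the true input needs no blanks, so it produces this same transcript.

Given $X'$, the law $\mathcal Q_{\kappa(i)}$ produces the required blanks with probability at least $k^{-\nu}/\mathrm e$. Jensen's inequality gives

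$$\mathcal Q_{\kappa(i)}(R_a(\pi))\ \ge\ \sum_\sigma\mathbb P(\sigma\mid\kappa(i),U)\,\frac{k^{-\bar\nu}}{\mathrm e}\ \ge\ \frac{\mathrm e}\Theta\,\mathbb P(\mathcal G,\ \Pi=\pi\mid i,U),$$

where the sum runs over typical $\sigma$ with $\pi(i,\sigma)=\pi$.

Every transcript that can occur given $i$ and $U$ has conditional probability $\mathcal P_i(R_a(\pi))$. If it has $\rho_a>\Theta$, the last display shows that at most half of this probability lies in $\mathcal G$. Summing over these transcripts and averaging over $i$ and $U$,

$$\mathbb P\{\rho_a>\Theta\}\le2\,\mathbb P(\mathcal G^c)\le\mathrm C\eta.$$

Now (5.5) gives $1-\mathrm C\eta\le10d^{-1/4}$, which is false for small $\eta$ and large $m$. $\square$

To finish, choose $\alpha\le\eta$ so small that $\mathrm C\alpha\le\eta/2$ in Proposition 11. Proposition 12 then forces

$$3N\ln(4/\alpha^3)\ge\tfrac12\eta k\ln d\ge\tfrac14\eta\alpha\,m\ln d.$$

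This proves Theorem 7. $\square$

## 6. Discussion

**6.1. Normalization and Precision.** Both ensembles in Section 3 have columns of unit norm. On the events used there, the Gram matrix of the support has eigenvalues between $4/5$ and $6/5$. In the range of Theorem 1, unequal norms and poor conditioning can therefore save at most a constant factor. The second ensemble uses angles as small as $2^{-d}$, and we claim no stability for it.

**6.2. Other Guarantees.** Our lower bounds concern the whole subspace, with no selection outside the support. They do not apply to a single fixed signal. Nor do they apply when OMP may make wrong selections and run longer, as in [Zha11]. Because they are statements about (2.1), they do limit every recovery argument that relies on that condition.

**6.3. Remaining Parameters.** We have not determined $N_*$ for $d<m^3$ or for $\delta<1/d$. The constants in Theorem 1 are far apart. The leading constant in the logarithmic regime remains open.
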